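# A Short Proof of the Quadratic Lower Bound for Winner-Take-All

Claude

*Autonomous unpublished manuscript*

**Maass (2000) proved that for $n\ge 3$, a feedforward threshold circuit needs $\binom n2+n$ gates to compute winner-take-all of $n$ real numbers, whatever its depth and weights. This note derives that optimal bound from one elementary observation. On rearrangements of $\langle -T,-T^2,\dots,-T^n\rangle$ with $T$ sufficiently large, a gate that reads input variables is controlled by the smallest of them. Exchanging two coordinates then exhibits $\binom n2$ gates, and the inequality $\frac1n<\frac12$ exhibits $n$ more.**

**We also give a short proof, from the Stone-Weierstrass theorem, of Maass's result that one soft winner-take-all gate applied to positive weighted sums can uniformly approximate any continuous function from a compact subset of $\mathbb R^m$ into $[0,1]$.**

## 1 Introduction

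Selecting the strongest of several signals is a basic operation in neural modeling and in analog hardware (Lazzaro, Ryckebusch, Mahowald, & Mead, 1989). It is described by the function $\mathrm{WTA}_n$, which maps pairwise different real numbers $x_1,\dots,x_n$ to the bits $b_1,\dots,b_n$ with

$$b_i=1\iff x_i=\max\{x_1,\dots,x_n\}.$$

We require nothing of a circuit on inputs with two equal coordinates.

A *threshold circuit* is a finite acyclic network of gates, some of which are designated to deliver the output bits. A gate may receive both input variables $x_i$ and outputs $y_\ell\in\{0,1\}$ of earlier gates. It outputs 1 if

$$\sum_{i=1}^n w_ix_i+\sum_\ell v_\ell y_\ell-\Theta \tag{1.1}$$

is nonnegative, and 0 otherwise. The weights $w_i,v_\ell$ and the threshold $\Theta$ are arbitrary real numbers. Depth and fan-in are unrestricted, and the circuit need not be layered. We say that the gate *reads* $x_i$ if $w_i\ne0$.

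Maass (2000, theorem 1) showed that for $n\geq 3$ the smallest threshold circuit for $\mathrm{WTA}_n$ has $\binom n2+n$ gates. His proof finds, for each pair of variables, a gate that reads exactly this pair. To do so it chooses in turn an interval free of switching points, a ball inside a cell of a hyperplane arrangement, and a perturbation that is small relative to both. A separate argument, in which a variable tends to infinity, distinguishes the gates so found from the output gates.

The first half of that proof can be condensed by tracking discontinuities, as Khalife, Cheng, and Basu (2021) do for layered threshold networks. One then has to show that the circuit is locally constant off finitely many hyperplanes, and that these cannot cover the boundary between two winners unless one of them contains it. The output gates still need an argument of their own.

In section 2 we dispense with the geometry. We keep Maass's plan of counting pair gates and output gates, and his device of examining the first gate that changes its value. But we evaluate the circuit only on one explicit family of inputs, on which a single inequality gives the value of every gate that reads a variable. Both halves of the bound follow from this.

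Freezing gates by inputs of very different magnitudes is a known technique. Its closest use occurs in lower bounds for ReLU networks that compute the maximum. Safran (2026), building on Safran, Reichman, and Valiant (2023), charges each first-layer neuron to a pair of variables, and fixes the activation pattern of that layer by making all variables outside a chosen set extremely negative. What we add is that in a threshold circuit such inputs control the gates at all depths at once, and that a family closed under permutations yields the exact number of gates.

Section 3, which is independent of section 2, treats the universal approximation theorem of Maass (2000, theorem 3).

## 2 The Optimal Lower Bound from Rearrangements of One Sequence

The obvious circuit for $\mathrm{WTA}_n$ spends one gate on each of the $\binom n2$ comparisons and obtains each $b_i$ as a conjunction of $n-1$ comparisons or their negations. Hence the following bound is attained.

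**Theorem 1** (Maass, 2000). *Let $n\ge3$, and let $C$ be a threshold circuit that computes $\mathrm{WTA}_n$ on all inputs in $\mathbb R^n$ with pairwise different coordinates. Then $C$ has at least $\binom n2+n$ gates.*

**Proof.** Let $A$ be the sum of the absolute values of all weights and thresholds in $C$. Choose an integer $T\ge2$ with $T|w|>A$ for every nonzero weight $w$. Call the $n!$ rearrangements of $\langle -T,-T^2,\dots,-T^n\rangle$ *test inputs*. On a test input,

> $(*)$ a gate that reads at least one variable outputs 1 if and only if the smallest variable that it reads has a negative weight.

Indeed, let this variable be $x_i=-T^r$. The other variables that the gate reads, the bits $y_\ell$, and the constant 1 all have absolute value at most $T^{r-1}$. So the terms of expression 1.1 other than $w_ix_i$ add up to at most $AT^{r-1}<|w_ix_i|$ in absolute value, and the expression has the sign of $w_ix_i$.

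*Pair gates.* Given $i<j$, take a test input whose two largest coordinates are $x_i$ and $x_j$, and exchange their values. The winner changes, so some gate changes its output. Let $G_{ij}$ be the first such gate in a topological order of $C$. The bits that it receives are unchanged, so it reads a variable. By $(*)$, the exchange alters which of its variables is the smallest. This is impossible if it reads only one variable. It is also impossible if it reads any variable other than $x_i$ and $x_j$, since those are smaller than both and have not moved. Thus $G_{ij}$ reads exactly $x_i$ and $x_j$, and so the $\binom n2$ gates $G_{ij}$ are distinct.

*Output gates.* By $(*)$, the value of $G_{ij}$ on a test input depends only on whether $x_i<x_j$. Since it takes both values, it is 1 on exactly half of the test inputs. The $n$ output gates compute different functions, and each is 1 on a fraction $\frac1n<\frac12$ of the test inputs. Hence they are $n$ further gates. ∎

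**Remark 1.** The proof uses the correctness of $C$ only on integer inputs. It also applies to circuits that compute the bits $b_i$ exactly with saturating analog gates. Suppose that each gate applies to expression 1.1 some function $\sigma\colon\mathbb R\to[0,1]$ that equals 0 on $(-\infty,-1]$ and 1 on $[1,\infty)$. If we require $T|w|>A+1$, the expression has absolute value greater than 1 at every gate that reads a variable. Then $(*)$ and the rest of the proof hold unchanged.

**Remark 2.** Large inputs cannot be avoided, because $\binom n2+1$ gates suffice on any bounded set of inputs with pairwise different coordinates. Compare $x_1,\dots,x_{n-1}$ with $\binom{n-1}2$ gates. For $i<n$, the number $d_i$ of indices $j<n$ with $x_j>x_i$ is an affine function of their outputs. If $M$ exceeds $|x_i-x_n|$ throughout the set, then $b_i=1\iff x_i-x_n-Md_i\ge0$. A last gate computes $b_n$ by testing $b_1+\dots+b_{n-1}\le0$. The total is $\binom{n-1}2+n=\binom n2+1$.

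## 3 Soft Winner-Take-All Approximates Continuous Functions by Rounding

Let $g\colon\mathbb R\to[0,1]$ be continuous, equal to 0 on $(-\infty,0]$, equal to 1 on $[1,\infty)$, and strictly increasing in between. For integers $1\le k\le\frac n2$, the gate soft-$\mathrm{WTA}^g_{n,k}$ maps $x_1,\dots,x_n$ to the numbers

$$r_i=g\left(\frac{|\{j: x_i\ge x_j\}|-\frac n2}{k}\right),\qquad i=1,\dots,n.$$

We use the Stone-Weierstrass theorem in the following form (Rudin, 1976, theorem 7.32): an algebra of continuous real functions on a compact set that contains the constants and separates points is uniformly dense in the continuous real functions on that set. It applies to the linear span of the functions $\underline z\mapsto e^{\underline a\cdot\underline z}$ with $\underline a\in\mathbb R^m$, since these include the constant 1, separate points, and are closed under multiplication.

**Theorem 2** (Maass, 2000). *Let $D\subseteq\mathbb R^m$ be compact, let $h\colon D\to[0,1]$ be continuous, let $g$ be as above, and let $\varepsilon>0$. Then there are integers $1\le k\le\frac n2$ and affine functions $S_1,\dots,S_n$, with positive coefficients on $z_1,\dots,z_m$ and real constant terms, such that the output $r_n$ of soft-$\mathrm{WTA}^g_{n,k}$ applied to $S_1(\underline z),\dots,S_n(\underline z)$ satisfies $|r_n-h(\underline z)|<\varepsilon$ for all $\underline z\in D$.*

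**Remark 3.** The original proof starts from the approximation theorem of Leshno, Lin, Pinkus, and Schocken (1993). It makes the weights rational, duplicates gates, eliminates negative signs, and passes to threshold gates. One rounding step replaces these four transformations below. Following Stone-Weierstrass by a staircase approximation is a classical method (Hornik, Stinchcombe, & White, 1989; see also Pinkus, 1999). The idea of making weights positive by adding a common linear form is due to Maass. For the related universality of vote-counting perceptrons, see Auer, Burgsteiner, and Maass (2008).

**Proof of Theorem 2.** Since $g$ is uniformly continuous, there is a $\delta>0$ such that $|t-t'|<2\delta$ implies $|g(t)-g(t')|<\varepsilon$. Let $g^{-1}$ be the continuous inverse of $g$ on $[0,1]$. By Stone-Weierstrass there are $p\ge1$ functions $u_s(\underline z)=c_se^{\underline a_s\cdot\underline z}$ whose sum differs from $g^{-1}\circ h$ by less than $\delta$ on $D$. Choose integers $k>p/\delta$ and $N\ge k$ with $|ku_s|\le N$ on $D$ for all $s$.

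Consider the $2Np$ conditions

$$ku_s(\underline z)\ge q\qquad(s=1,\dots,p;\quad q=-N+1,\dots,N).$$

For $\underline z\in D$ and fixed $s$, exactly $N+\lfloor ku_s(\underline z)\rfloor$ of them hold. Whatever the sign of $c_s$, the function $u_s$ is continuous and monotone in $\underline a_s\cdot\underline z$. So each condition defines a closed half-space, the empty set, or all of $\mathbb R^m$, and can be written as $L_j(\underline z)\le0$ with $L_j$ affine, $j=1,\dots,2Np$.

Put $n:=2Np+1$, so that $k\le\frac n2$, and put $L_n:=0$. Let $S_j:=L_j+M(z_1+\dots+z_m)$, with $M$ so large that all coefficients of the variables are positive. Then $S_n\ge S_j\iff L_j\le0$, and therefore

$$r_n=g\left(\frac{\frac12+\sum_{s=1}^p\lfloor ku_s(\underline z)\rfloor}{k}\right)\qquad\text{for all }\underline z\in D.$$

The argument of $g$ differs from $\sum_s u_s(\underline z)$ by at most $p/k<\delta$, and hence from $g^{-1}(h(\underline z))$ by less than $2\delta$. Thus $|r_n-h(\underline z)|<\varepsilon$. ∎

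## 4 Conclusions

The exact threshold complexity of $\mathrm{WTA}_n$ for $n\ge3$ can be read off from the rearrangements of one geometric sequence, whose ratio depends on the circuit. On these inputs, a change of winner between $x_i$ and $x_j$ must first be noticed by a gate that reads exactly these two variables, and such a gate fires too often to be an output gate. The universality of soft winner-take-all on compact domains has a similarly direct explanation: up to a fixed shift, the rank of one weighted sum among the others can be made equal to a sum of rounded exponentials.

## References

Auer, P., Burgsteiner, H., & Maass, W. (2008). A learning rule for very simple universal approximators consisting of a single layer of perceptrons. *Neural Networks, 21*, 786–795.

Hornik, K., Stinchcombe, M., & White, H. (1989). Multilayer feedforward networks are universal approximators. *Neural Networks, 2*, 359–366.

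Khalife, S., Cheng, H., & Basu, A. (2021). *Neural networks with linear threshold activations: Structure and algorithms.* arXiv:2111.08117.

Lazzaro, J., Ryckebusch, S., Mahowald, M. A., & Mead, C. A. (1989). Winner-take-all networks of $O(n)$ complexity. In D. Touretzky (Ed.), *Advances in neural information processing systems, 1* (pp. 703–711). San Mateo, CA: Morgan Kaufmann.

Leshno, M., Lin, V. Y., Pinkus, A., & Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks, 6*, 861–867.

Maass, W. (2000). On the computational power of winner-take-all. *Neural Computation, 12*, 2519–2535.

Pinkus, A. (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica, 8*, 143–195.

Rudin, W. (1976). *Principles of mathematical analysis* (3rd ed.). New York: McGraw-Hill.

Safran, I. (2026). *A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory.* arXiv:2601.01417.

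Safran, I., Reichman, D., & Valiant, P. (2023). *How many neurons does it take to approximate the maximum?* arXiv:2307.09212.
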